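# Branching at Thresholds: A Method of Moments for Multi-Server and Load-Dependent Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-branched Method of Moments solves closed multiclass networks of fixed-rate queues by recursing on models in which a queue is empty. We ask whether one can branch instead on a queue holding exactly $b$ jobs, at a price independent of $b$, and we show that one can.

Suppose that each station of a product-form network has a service rate that is piecewise rational in its queue length, and that none of the rational formulas tends to zero at infinity. Then, for $N$ jobs, the normalizing constant, the mean performance indices and the entire queue-length distribution of any station can be computed exactly in $O(N)$ arithmetic operations. The constant depends only on the numbers of stations, classes and pieces and on the degrees of the formulas. It does not depend on the thresholds or on the demands, which may be degenerate. For $M$ multi-server stations and $R$ classes the cost is $2^{O(M+R)}N$, whatever the numbers of servers. By contrast, if the rates are given as tables, exact solution is W[1]-hard in $M+R$, even for increasing concave rates.

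## I. Introduction

Closed product-form networks [1] are a standard model of systems in which several classes of jobs share resources. Processor cores, thread pools and speed scaling make the rate of a resource depend on its load, usually through a formula that changes at a few thresholds. Exact analysis of such models is expensive. With $M$ stations, $R$ classes and $N$ jobs, the best of the load-dependent versions of Convolution [2], Mean Value Analysis (MVA) [3] and RECAL [4] takes $O(N^{1+\min(M,R)})$ operations. For rates that are eventually constant, Casale, Harrison and Ong [8] factor the solution into a fixed-rate solution and a correction. The correction is again a load-dependent normalizing constant, whose cost grows with the thresholds.

For fixed-rate queues, Casale's Method of Moments (MoM) [5] needs only $N$ linear systems of an order independent of $N$, provided that they are nonsingular. A class-oriented variant also gives marginal probabilities [7]. The multi-branched MoM [6] shrinks the systems by recursing on models with a queue removed. The normalizing constant of such a model is the weight of the event that the queue is empty. This suggests a question that does not seem to have been considered: *can the recursion branch on the event that a queue holds exactly $b$ jobs, with a basis whose size does not depend on $b$?*

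The obstacle is that the equations of such a branch become singular at certain populations, for every choice of demands. We remove the singularities with a formal parameter $\epsilon$, and prove that the number of powers of $\epsilon$ to be carried is bounded independently of the populations, thresholds and demands. The results are as follows.

- If the rates are piecewise rational and no formula tends to zero at infinity, the network is solved exactly in a number of operations linear in $N$, for all demands. The normalizing constant and the mean indices have quasi-linear bit complexity (Theorems 1 and 2).
- For multi-server and similar stations with generic demands, the recursion has a closed form and needs no linear system solver (Theorem 3).
- If some formulas tend to zero, the exact normalizing constant has quasi-quadratic bit complexity (Corollary 1).
- For tabulated rates, no algorithm runs in time polynomial with an exponent independent of $M$ and $R$, unless FPT = W[1] (Theorem 4).

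Several ingredients are borrowed. Our basis is a vector-valued form of the determinant-weighted basis used for contiguity relations of hypergeometric integrals by Aomoto [9] and by Goto and Matsumoto [10]. That basis evaluates normalizing constants of two-way contingency tables in linearly many steps when the parameters are generic [10, 12], and Goto [11] treats a degenerate case. These works do not cover sums truncated at thresholds. Our station equations are a variant of Okubo's normal form, and the parameter $\epsilon$ is in the spirit of the Frobenius method. The solvability proof adapts the positivity of combinatorial Laplacians, as studied for matroids in [13]. The existence of recurrences for a fixed model also follows from closure properties of D-finite series [14], but these do not say how to cross the singularities, or how to do so uniformly in the model parameters.

Section II defines the model and Section III illustrates the difficulty on an example. Section IV derives the recursion and proves it solvable. Section V gives the upper and lower bounds on its cost, and Section VI concludes.

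## II. Background

The network has $M\ge2$ stations and $R$ classes. Class $r$ has $N_r\ge1$ jobs and a rational demand $D_{k,r}\ge0$ at station $k$, positive for at least one $k$. Write $\vec N=(N_1,\dots,N_R)$, $N=\sum_rN_r$ and $\vec N!=\prod_rN_r!$. Station $k$ works at rate $\mu_k(n)>0$ when it holds $n$ jobs. A think time is a station with $\mu(n)=n$. Define the *slowdown* and the *weight* of station $k$ by

$$s_k(n)=\frac{n+1}{\mu_k(n+1)},\qquad w_k(n)=s_k(0)\cdots s_k(n-1).$$

Consider a state with $n_{k,r}$ jobs of class $r$ at station $k$, and let $n_k=\sum_rn_{k,r}$. Its probability is

$$\frac1{G(\vec N)}\prod_k w_k(n_k)\prod_r\frac{D_{k,r}^{n_{k,r}}}{n_{k,r}!}.$$

Put $F_k(x)=\sum_nw_k(n)x^n/n!$ and $\ell_k(z)=\sum_rD_{k,r}z_r$. Let $\mathcal L$ be the linear functional that sends $\prod_kx_k^{n_k}$ to $\prod_kw_k(n_k)$. The multinomial theorem gives

$$G(\vec N)=[z^{\vec N}]\prod_kF_k(\ell_k)=\frac1{\vec N!}\,\mathcal L\Big(\prod_r\Big(\sum_kD_{k,r}x_k\Big)^{N_r}\Big).\tag{1}$$

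The throughputs and mean queue lengths are

$$X_r=\frac{G(\vec N-\vec1_r)}{G(\vec N)},\qquad Q_{k,r}=\frac{D_{k,r}}{G(\vec N)}\,[z^{\vec N-\vec1_r}]\,F_k'(\ell_k)\prod_{i\ne k}F_i(\ell_i).\tag{2}$$

### A. Piecewise Rational Stations

A station is *piecewise rational with $K$ pieces and degree $q$* if there are integer thresholds $-1=b_0<b_1<\dots<b_{K-1}$, with $b_K=\infty$, such that

$$s(n)=f_i(n)/g_i(n)\qquad\text{for } b_{i-1}<n\le b_i.$$

Here $f_i,g_i\in\mathbb Q[x]$, $\deg f_i\le q+1$ and $\deg g_i\le q$. The polynomial $g_i$ is monic and is nonzero at the integers of its piece.

The station is *non-collapsing* if $\deg f_i\le\deg g_i+1$ for all $i$. Equivalently, none of the formulas for $\mu$ tends to zero at infinity. This is automatic when $q=0$. Slowdowns at $n>N$ are irrelevant and can be replaced by one constant piece, so we assume $b_{K-1}\le N$.

Costs will be expressed through

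$$p_k=K_k(q_k+3)-2,\qquad d=\binom{M+R-1}{R}\prod_kp_k.\tag{3}$$

Note that $q_k+1\le d$ and $M+R\le d+1$. Fixed-rate and delay stations have $p_k=1$. A station with $c$ servers has $s(n)=\max\{1,(n+1)/c\}$, so $q_k=0$ and $p_k=4$ for every $c$. A server that switches among $K$ speeds has $q_k=0$ and $p_k=3K-2$.

### B. Computational Solution

For a fixed-rate queue, $F_k=1+xF_k$. If $G^{-k}$ refers to the model without queue $k$, this reads

$$G(\vec N)=G^{-k}(\vec N)+\sum_rD_{k,r}\,G(\vec N-\vec1_r).\tag{4}$$

This is the generalized convolution expression of [6]. The multi-branched MoM combines it with the population constraints $\sum_kQ_{k,r}=N_r$ into a matrix difference equation for a *basis* of normalizing constants. The terms $G^{-k}$ come from separate recursive branches. The size of the basis is fixed in [6] by counting equations and unknowns. Counting will not suffice here.

## III. Motivating Example

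Let station $k$ have $c$ servers. Let $G^{\ge c}$ and $G^{=c}$ be the total weights of the states with $n_k\ge c$ and with $n_k=c$. Then

$$G^{\ge c}(\vec N)=G^{=c}(\vec N)+\sum_r\frac{D_{k,r}}c\,G^{\ge c}(\vec N-\vec1_r).$$

This has the form of (4), but in the new branch the queue is *pinned* at a given length.

The same fact can be stated for the weights. Put $b=c-1$, and let $v_1$ and $v_2$ be the restrictions of $w$ to $n\le b$ and to $n>b$. With $u$ the indicator of $n=b$,

$$v_1(n+1)=v_1(n)-u(n),\qquad v_2(n+1)=\frac{n+1}c\,v_2(n)+u(n),\qquad(n-b)\,u(n)=0.$$

There are three equations regardless of $c$. However, the last one does not determine $u(b)$, and the network inherits this defect.

To see this, take one class, a station with demand $D$ pinned at $b$ jobs, and a think time $Z$. The normalizing constant $H$ of this branch satisfies

$$(N-b)\,H(N)=Z\,H(N-1).$$

At $N=b$, where $H$ first becomes nonzero, the equation says $0=0$. No perturbation of $D$ or $Z$ helps. With many classes and several pinned stations, the missing values are normalizing constants of contingency tables with large margins, so they are not simple initial conditions.

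Now replace $u(n)$ by $\epsilon/(n-b+\epsilon)$. This is a power series in $\epsilon$ whose constant term is $u(n)$. The recurrence becomes

$$(N-b+\epsilon)\,H(N)=Z\,H(N-1)+\epsilon\,\frac{(D+Z)^N}{N!}.$$

The last term is a further branch, in which the station is a delay. The recurrence can be solved at every step, and only one step divides by $\epsilon$. It therefore suffices to compute modulo $\epsilon^2$. The next section proves the corresponding statement for general networks.

## IV. The Threshold-Branched Method of Moments

### A. Splitting a Station into Modes

A *mode system* of order $p$ is a sequence of vectors $W(n)\in\mathbb Q[[\epsilon]]^p$, $n\ge0$, such that

$$\nu\,W(n+1)=(n\gamma+A)\,W(n),\qquad A=A^0+\gamma\,\mathrm{diag}(\epsilon^{\delta_1},\dots,\epsilon^{\delta_p}).\tag{5}$$

Here $A^0$ is a rational matrix, the $\delta_a$ are positive integers, and $\nu,\gamma$ are rational diagonal matrices. Each coordinate $a$ is called a *mode* and is of one of three kinds:

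- a *delay mode*, with $\gamma_a=0$ and $\nu_a=1$;
- a *queueing mode*, with $\gamma_a=1$ and $\nu_a\ne0$;
- a *pinned mode*, with $\gamma_a=1$ and $\nu_a=0$.

**Lemma 1.** *A non-collapsing station with $K$ pieces and degree $q$ has a mode system of order at most $K(q+3)-2$, with all $\delta_a\le q+1$. The system contains $K$ main modes $v_1,\dots,v_K$. At $\epsilon=0$, the value $v_i(n)$ is $w(n)$ on piece $i$ and zero elsewhere.*

*Proof.* Write $\rho_i=f_i/g_i$ and $\eta=\epsilon^{q+1}$. Let $\tilde w(0)=1$, and let $\tilde w(n+1)=\rho_i(n+\epsilon)\tilde w(n)$ for $n$ in piece $i$. Then $\tilde w(n)$ is a power series with constant term $w(n)$. For $1\le i<K$ put

$$h_i(n)=\eta\,\tilde w(b_i+1),\qquad u_i(n)=\frac{h_i(n)}{n-b_i+\eta},$$

and put $u_0=u_K=0$. For $1\le i\le K$ and $0\le m<\deg g_i$ define

$$v_i(n+1)=\rho_i(n+\epsilon)\,v_i(n)+u_{i-1}(n)-u_i(n),\qquad y_{i,m}(n)=\frac{(n+\epsilon)^m\,v_i(n)}{g_i(n+\epsilon)},$$

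with $v_1(0)=1$ and $v_i(0)=0$ for $i>1$. There are at most $2(K-1)+K(q+1)$ sequences in total.

We first check (5). Each $h_i$ is constant in $n$, so it is a delay mode. Each $u_i$ is a pinned mode, because $0=(n-b_i+\eta)u_i-h_i$.

Each $y_{i,m}$ is a pinned mode, because $0=(n+\epsilon)y_{i,m}-y_{i,m+1}$. For the last value of $m$, the sequence $y_{i,m+1}$ equals $v_i$ minus a rational combination of the earlier $y_{i,m'}$, since $g_i$ is monic.

The station is non-collapsing, so $\rho_i(x)=\beta x+\beta'+\sum_m\beta_mx^m/g_i(x)$ with rational coefficients. Hence

$$v_i(n+1)=\big(\beta(n+\epsilon)+\beta'\big)v_i(n)+\sum_m\beta_my_{i,m}(n)+u_{i-1}(n)-u_i(n).$$

If $\beta=0$ this is a delay mode. Otherwise division by $\beta$ gives a queueing mode.

It remains to examine the behavior at $\epsilon=0$. This needs care, because $g_i$ may have integer roots outside its piece. Let $\bar v_i$ equal $\tilde w$ on piece $i$ and zero elsewhere. It satisfies the recurrence of $v_i$ once each $u_j(n)$ is replaced by $\tilde w(b_j+1)\mathbf 1_{n=b_j}$. This replacement changes $u_j(n)$ by a multiple of $\eta$. So $\psi=v_i-\bar v_i$ satisfies

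$$\psi(0)=0,\qquad\psi(n+1)=\rho_i(n+\epsilon)\,\psi(n)+O(\epsilon^{q+1}).$$

Let $o(n)$ be the multiplicity of $n$ as a root of $g_i$. By induction, $\psi(n)$ has order at least $q+1-\sum_{n'<n}o(n')$ in $\epsilon$. Since $\sum_no(n)\le q$, both $\psi(n)$ and $\psi(n)/g_i(n+\epsilon)$ are $O(\epsilon)$. Finally, $g_i(n+\epsilon)$ is invertible wherever $\bar v_i(n)\ne0$. Thus all the sequences are power series, and $v_i$ has the stated constant term. ∎

### B. The Basis and Its Equations

We treat stations and classes alike. Let $E$ be their disjoint union. For a station $k$ with mode system $W_k$, put $\phi_k(x)=\sum_nW_k(n)x^n/n!$. For a class $r$, put

$$\ell_r=z_r,\qquad\phi_r(x)=\Big(\frac{d}{dx}\Big)^{N_r-1}\frac1x,\qquad\nu_r=0,\quad\gamma_r=1,\quad A_r=N_r.$$

Then every $i\in E$ satisfies

$$(\nu_i-\gamma_ix)\,\phi_i'(x)=A_i\,\phi_i(x).\tag{6}$$

A *step in $j$* replaces $\phi_j$ by $\phi_j'$. It preserves (6), with $A_j$ replaced by $A_j+\gamma_j$. A step in a class adds one job to that class. A step in a station replaces $W(n)$ by $W(n+1)$, which is again a mode system. A superscript $+$ marks a quantity after the step.

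A *branch* $\sigma=(\sigma_1,\dots,\sigma_M)$ selects one mode at each station. For $T\subseteq E$ define

$$\Phi_T=\bigotimes_{i\in T}\phi_i'(\ell_i)\otimes\bigotimes_{i\notin T}\phi_i(\ell_i),\qquad I_T=\operatorname{Res}\Phi_T,$$

where the factors are kept in a fixed order and $\operatorname{Res}$ is the coefficient of $(z_1\cdots z_R)^{-1}$. Thus $I_T$ is a vector of power series in $\epsilon$, indexed by the branches. The matrices $A_i,\nu_i,\gamma_i$ act on the $i$th factor. We write $\nu_i(\sigma)$ and $\gamma_i(\sigma)$ for their diagonal entries in branch $\sigma$.

If $T$ is the set of all classes, the entries of $I_T$ are $(-1)^N\vec N!$ times the normalizing constants of the branches. Replacing class $r$ by station $k$ in this set gives, up to a known factor, the coefficient needed for $Q_{k,r}$ in (2).

To keep track of signs we use the exterior algebra with generators $e_i$, $i\in E$. For an ordered set $B$, let $e_B$ be the product of its generators. If $|B|=R$, let $\det\ell_B$ be the determinant of the linear forms $\ell_i$, $i\in B$. Up to sign, it is a minor of $D$. The *basis* is

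$$V=\sum_{|B|=R}\det(\ell_B)\,I_B\,e_B,$$

where each subset is counted once and its ordering is immaterial. We need three operators:

- $\partial$ is the antiderivation with $\partial e_i=1$ for all $i$;
- $\omega U=\sum_iA_i\,e_i\wedge U$;
- $\Pi$ deletes the terms $e_B$ with $\det\ell_B=0$.

The next lemma plays the role of the population constraints and of the convolution expressions.

**Lemma 2.** *We have $\partial V=0$. Moreover, for $i\in C\subseteq E$,*

$$\nu_iI_C-\gamma_i\operatorname{Res}(\ell_i\Phi_C)=A_iI_{C\setminus i}.\tag{7}$$

*Proof.* Let $|J|=R-1$. Differentiate $\Phi_J$ along the constant vector field that sends each linear form $\ell$ to $\det(\ell,\ell_J)$. This field annihilates $\ell_i$ for $i\in J$, and a derivative has zero residue. Hence

$$\sum_{i\notin J}\det(\ell_i,\ell_J)\,I_{J\cup i}=0.$$

The left side is the coefficient of $e_J$ in $\partial V$. Equation (7) is (6) applied to the $i$th factor of $\Phi_C$. ∎

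We now build the linear system for a step in $j$. Let $\xi$ be the part of $V^+$ that does not contain $e_j$. From $\partial V^+=0$ and $\Pi V^+=V^+$ we get

$$V^+=\Pi(\xi-e_j\wedge\partial\xi)=\Pi\,\partial(e_j\wedge\xi).\tag{8}$$

The unknowns are therefore the entries $\xi_{B,\sigma}$ with $j\notin B$ and $\det\ell_B\ne0$. There are at most $d$ of them, and we assign one equation to each.

Fix $(B,\sigma)$ and order $C=B\cup j$ as $(j,B)=(i_0,\dots,i_R)$. Put $\kappa_{i_a}=(-1)^a\det\ell_{C\setminus i_a}$. Then

$$\sum_{i\in C}\kappa_i\ell_i=0,\qquad\kappa_j\ne0,\qquad\xi_B=\kappa_jI_C,\qquad(\omega V)_C=\sum_{i\in C}\kappa_iA_iI_{C\setminus i}.$$

*Type 1: some $i\in C$ has $\kappa_i\ne0$ and $\gamma_i(\sigma)=0$.* Fix one such $i$. By (7),

$$\xi_{B,\sigma}=\kappa_j\,(A_iI_{C\setminus i})_\sigma.\tag{9}$$

The vector $I_{C\setminus i}$ can be read from $V$, because $\kappa_i\ne0$.

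If there is no such $i$, multiply entry $\sigma$ of (7) by $\kappa_i$ and sum over $i\in C$. The terms $\operatorname{Res}(\ell_i\Phi_C)$ cancel, and we obtain

$$\lambda\,I_{C,\sigma}=(\omega V)_{C,\sigma},\qquad\lambda=\sum_{i\in C}\kappa_i\nu_i(\sigma).\tag{10}$$

*Type 2: there is no such $i$, and $\lambda\ne0$.* Then

$$\xi_{B,\sigma}=\kappa_j\,(\omega V)_{C,\sigma}/\lambda.\tag{11}$$

*Type 3: there is no such $i$, and $\lambda=0$.* Now (10) does not involve $\xi$. It also holds after the step, with the same $\lambda$, so by (8)

$$\big(\omega^+\,\Pi\,\partial(e_j\wedge\xi)\big)_{C,\sigma}=0.\tag{12}$$

Equations (9), (11) and (12) form a square system

$$\mathbf A\,\xi=\mathbf B\,V\tag{13}$$

with entries in $\mathbb Q[\epsilon]$. The type of $(B,\sigma)$ depends neither on $\epsilon$ nor on the steps already taken.

### C. Solvability

A *run* is a sequence of consecutive steps in the same element $j$. The following theorem is the main structural result.

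**Theorem 1.** *Suppose that each station $k$ has a mode system of order at most $p_k$, with all exponents $\delta_a\le d$. The following hold for all demands, all populations $N_r\ge1$ and all $j\in E$.*

1. *The determinant of $\mathbf A$ is a nonzero polynomial in $\epsilon$.*
2. *Along a run of any length, the product of the determinants vanishes at $\epsilon=0$ to order at most $d^3$.*

*Proof.* For the first claim, it is enough to show that $\mathbf A$ is nonsingular when $\epsilon$ is a large real number. All matrices $A_i$ and $A_k^0$ in this part are taken after the step.

Let $\epsilon\ge1$. For a class put $\alpha_r(\sigma)=A_r\ge1$. For a station put $\alpha_k(\sigma)=\epsilon^{\delta}\ge\epsilon$, where $\delta$ is the exponent of mode $\sigma_k$. Define an inner product by making the coordinates $(T,\sigma)$ orthogonal, with

$$\|U\|^2=\sum_{T,\sigma}U_{T,\sigma}^2\prod_{i\in T}\alpha_i(\sigma)^{-1}.$$

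Regard each $\alpha_i$ as a diagonal matrix, and put

$$\omega_0U=\sum_{i\in E}\alpha_i\,e_i\wedge U,\qquad\zeta U=\sum_{k=1}^MA_k^0\,e_k\wedge U.$$

The weights are chosen so that $\omega_0$ is the adjoint of $\partial$. We also have

$$\|\zeta U\|\le\epsilon^{-1/2}a\,\|U\|,\qquad a=\sum_k\|A_k^0\|_2.\tag{14}$$

Indeed, $e_k\wedge U$ involves only coordinates with $k\notin T$, whose weights do not depend on $\sigma_k$. The matrix $A_k^0$ acts only on the index $\sigma_k$. Adjoining $k$ to $T$ then multiplies the weight by at most $1/\epsilon$.

Suppose that $\mathbf A\xi=0$, and put $Y=e_j\wedge\xi$ and $U=\Pi\partial Y$. The rows of types 1 and 2 say that $\xi$ is supported on pairs of type 3.

In a row of type 3, the term of $i\in C$ involves $U_{C\setminus i}$, which is zero unless $\kappa_i\ne0$. If $\kappa_i\ne0$, then $\gamma_i(\sigma)=1$. For a station $i$, row $\sigma_i$ of $A_i$ then equals row $\sigma_i$ of $\alpha_i+A_i^0$. So (12) reads $(\omega_0U+\zeta U)_{C,\sigma}=0$.

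It follows that $Y$ and $\omega_0U+\zeta U$ have disjoint supports. Since $\Pi$ is an orthogonal projection,

$$0=\langle Y,\omega_0U+\zeta U\rangle=\langle\partial Y,U\rangle+\langle Y,\zeta U\rangle=\|U\|^2+\langle Y,\zeta U\rangle.$$

We have $\|Y\|\le\|\xi\|$, because $\alpha_j\ge1$. We have $\|\xi\|\le\|U\|$, because $\xi$ is the part of $U$ without $e_j$. By (14),

$$0\ge(1-\epsilon^{-1/2}a)\,\|U\|^2.$$

For $\epsilon>a^2$ this forces $U=0$, and hence $\xi=0$. The first claim follows.

For the second claim, let $\mathbf A_t$ be the matrix after $t$ steps of the run. These steps add $t\gamma_j\,e_j\wedge$ to $\omega^+$. In a row of type 3 we have $\gamma_j(\sigma)=1$, since $\kappa_j\ne0$, so the added term is $t\,\xi_{B,\sigma}$. The other rows are rows of the identity matrix.

Therefore $\det\mathbf A_t$, evaluated at $\epsilon=0$, is a monic polynomial in $t$ of degree at most $d$. It vanishes for at most $d$ values of $t$. At each of these values, $\det\mathbf A_t$ is a nonzero polynomial in $\epsilon$ by the first claim. Its degree is at most $d^2$, and so is its order at zero. ∎

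## V. Computational Complexity

Arithmetic operations are field operations and zero tests in $\mathbb Q$. Let $L\ge\log_2(N+1)$ bound the bit lengths of the demands and of the coefficients of all $f_i,g_i$. The notation $\tilde O$ hides polylogarithmic factors. All implied constants are absolute.

### A. Time and Space Requirements

**Theorem 2.** *Let the demands be arbitrary, and let $d$ be given by (3).*

1. *Suppose that all stations are piecewise rational and non-collapsing. Then $G(\vec N)$, all $X_r$ and $Q_{k,r}$, and the probability that every queue length lies in a prescribed piece can be computed exactly with $d^{O(1)}N$ arithmetic operations, storing $d^{O(1)}$ numbers. They can also be computed with $d^{O(1)}\tilde O(NL)$ bit operations.*
2. *Select $m\ge1$ stations, which may have arbitrary rational rates, and set $p_k=2$ for them. Suppose that the other stations are piecewise rational and non-collapsing. Then $G(\vec N)$ and the entire joint distribution of the $m$ selected queue lengths can be computed exactly with $d^{O(1)}(N+1)^m$ arithmetic operations.*

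*Proof.* (1) Take the mode systems of Lemma 1 and work modulo $\epsilon^P$, where $P=(M+R)d^3+1$.

Start with one job in each class. By (1), each entry of the initial basis is found by expanding a product of at most $R$ linear forms in $M$ variables. Such a product has at most $d$ monomials. The expansion uses $W_k(n)$ only for $n\le R+1$. These vectors are obtained from the series $\tilde w(b_i+1)$, which are products of $O(N)$ factors. Initialization therefore costs $d^{O(1)}N$.

Next, reach $\vec N$ by one run in each class. Multiplying (13) by the adjugate of $\mathbf A$ and applying (8) gives $\det(\mathbf A)\,V^+=\mathbf TV$, where $\mathbf T$ is a polynomial matrix. Over all the steps,

$$\Delta\,V^{\rm end}=\Big(\prod_t\mathbf T_t\Big)V^{\rm start},\qquad\Delta=\prod_t\det\mathbf A_t.\tag{15}$$

Each step updates $\Delta$ and the right side modulo $\epsilon^P$ with $d^{O(1)}$ operations.

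By Theorem 1, $\Delta$ has some order $o<P$. The entries of $V^{\rm end}$ are power series. Their constant terms are therefore the coefficients of $\epsilon^o$ on the right of (15), divided by the coefficient of $\epsilon^o$ in $\Delta$.

By Lemma 1, a branch made of main modes gives the weight of the event that every queue length lies in the corresponding piece. Summing over these branches gives $G(\vec N)$ and, by (2), the $Q_{k,r}$. Another $R$ evaluations give the $X_r$, with empty classes deleted.

For the bit complexity we use binary splitting [15], as is done for contingency tables in [12]. After clearing denominators, the coefficients of $\mathbf T_t$ and $\det\mathbf A_t$ are integers of $d^{O(1)}L$ bits, computable in time $d^{O(1)}\tilde O(L)$. Evaluate the products in (15) along a balanced binary tree, modulo $\epsilon^P$. Do the same for the numerators and denominators of the $\tilde w(b_i+1)$. Each of the $O(\log N)$ levels holds $d^{O(1)}NL$ bits, so fast integer multiplication gives the bound.

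(2) Give each selected station the two modes

$$h(n)=\epsilon,\qquad u(n)=\frac{\epsilon}{n-N+\epsilon}.$$

After $t$ steps in this station, the constant term of mode $u$ is the indicator of $n=N-t$. Perform the class runs, and then visit all $(t_1,\dots,t_m)\in\{0,\dots,N\}^m$ by nested runs in the selected stations. Each point is reached through at most $R+m$ runs, so the same $P$ suffices.

At each point, sum over the branches that use mode $u$ at the selected stations and main modes elsewhere. Multiply the resulting normalizing constant by $\prod_kw_k(N-t_k)$, the product being over the selected stations. This is the weight of the event that $n_k=N-t_k$ at each of them. These weights add up to $G(\vec N)$. ∎

For multi-server networks, $d\le4^M\binom{M+R-1}R$, so the cost is $2^{O(M+R)}N$. With $m=1$, part 2 gives a whole queue-length distribution at a cost per probability that does not grow with $N$. Thresholds may also be inserted where the rate does not change. In the fixed-rate model of [6], part 1 thus gives any value $\Pr(n_1\le b_1,\dots,n_M\le b_M)$ in $2^{O(M+R)}N$ operations.

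Rates that tend to zero, as in models of thrashing, can be handled at a higher cost.

**Corollary 1.** *Suppose that all stations are piecewise rational, but not necessarily non-collapsing. Then $G(\vec N)$ can be computed to relative error $2^{-\beta}$ with $d^{O(1)}\tilde O(N(L+\beta))$ bit operations, and exactly with $d^{O(1)}\tilde O(N^2L)$ bit operations.*

*Proof.* Replace $s_k(n)$ by $s_k(n)(1+\theta n)^{-q_k}$, where $\theta=2^{-\beta}/(dN^2)$. The new stations are non-collapsing and have degree $2q_k$, so $d$ is at most squared. The weight of each state is multiplied by a factor between $1-\theta dN^2$ and $1$. Since the weights are nonnegative, Theorem 2 gives the first bound.

Let $\Theta$ be the product of $\vec N!$, the $N$th powers of the denominators of the demands, and the denominators of all $s_k(n)$ with $n<N$. By (1), $\Theta G(\vec N)$ is an integer with $d^{O(1)}NL$ bits. Choose $\beta$ to exceed this length by two, and round. ∎

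### B. Closed-Form Recursion for Generic Demands

When all $q_k=0$, as for multi-server stations and speed scaling, the cost can be reduced considerably. Call the demands *generic* if both of the following hold:

- every square submatrix of $D$ is nonsingular;
- $\lambda\ne0$ in (10) whenever $C$ contains a station in a queueing mode and none in a delay mode.

For given rates, these conditions exclude only a proper algebraic set of demands. This is because each such $\lambda$ is a nontrivial linear combination of distinct minors of $D$.

**Theorem 3.** *If all $q_k=0$ and the demands are generic, then $G(\vec N)$ and all $Q_{k,r}$ can be computed exactly with $O(MR\,d\,N)+d^{O(1)}$ arithmetic operations. The recursion uses only explicit formulas and works modulo $\epsilon^{2M+1}$.*

*Proof.* There are no modes $y_{i,m}$. Give the modes $h_i,u_i,v_i$ the heights $0,1,2$, and let the height of a branch be the sum over its stations. Each row of $A_k$ has at most three nonzero entries, and those off the diagonal refer to lower modes. At each step we may therefore process the branches by increasing height. This ordering takes the place of the recursion tree of [6].

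Consider a step in a class $j$ and a branch $\sigma$. The entries of types 1 and 2 are given by (9) and (11). Let $E_\sigma$ consist of the classes other than $j$ and the stations that are pinned in $\sigma$. By genericity, $\Pi$ is the identity, and $(B,\sigma)$ has type 3 exactly when $B\subseteq E_\sigma$. Equation (12) becomes

$$\Big(N_j^+\xi+\sum_{i\ne j}A_i\,e_i\wedge\partial\xi\Big)_{B,\sigma}=0.$$

Move the entries of types 1 and 2, and those of lower branches, to the right side. What remains is the operator $N_j^++\Omega$ on the exterior algebra of $E_\sigma$, where

$$\Omega U=\chi\wedge\partial U,\qquad\chi=\sum_{i\in E_\sigma}a_ie_i.$$

Here $a_r=N_r$ for a class, and $a_k=\epsilon-b(k)$ for a station pinned at the threshold $b(k)$.

The identities $\partial(\chi\wedge U)=(\sum_ia_i)U-\chi\wedge\partial U$ and $\partial^2=0$ give $\Omega^2=(\sum_ia_i)\Omega$. Consequently

$$(N_j^++\Omega)^{-1}=\frac1{N_j^+}\Big(1-\frac\Omega\tau\Big),\qquad\tau=N^+-\sum_{k\text{ pinned}}\big(b(k)-\epsilon\big),\tag{16}$$

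where $N^+$ is the total population after the step.

The total population increases at every step. For a given branch, $\tau$ is thus an invertible series at all steps but at most one, where it is a positive integer multiple of $\epsilon$. Each branch divides by $\epsilon$ at most once during the whole computation, and the branch of height zero never does. By induction on the height $H$, the entries of a branch of height $H$ are always correct modulo $\epsilon^{2M+1-H}$. Since $H\le2M$, all constant terms are correct.

Equations (8), (9), (11) and (16) take $O(R)$ series operations per unknown. Each is an addition, or a multiplication or division by a polynomial of degree at most one, and costs $O(M)$. The series $\tilde w(b_i+1)$ cost $O(M^2N)$ in total, which is within the bound because $M\le d$. The minors and the rest of the initialization cost $d^{O(1)}$. ∎

*Comparison with established algorithms.* Take three multi-server stations, a think time, and eight classes of $1000$ jobs each. Convolution and MVA visit $1001^8\approx10^{24}$ population vectors. Expanding (1) one job at a time, in the manner of RECAL, visits $\binom{N+4}4\approx1.7\cdot10^{14}$ monomials. Here $d=10{,}560$. For generic demands, the recursion above evaluates at most $dN\approx8.4\cdot10^7$ unknowns of nine coefficients each, whatever the numbers of servers. These figures are counts and not measured running times.

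### C. Tabulated Rates

The last result shows that some restriction on the rates is necessary. It uses the Partitioned Subgraph Isomorphism problem. The input is a pattern graph with $m$ edges and no isolated vertices, together with a host graph on $n$ vertices that is partitioned into sets $S_a$, one for each pattern vertex $a$. The question is whether there are $x_a\in S_a$ such that $x_ax_b$ is a host edge for every pattern edge $ab$.

This problem is W[1]-hard in $m$, since it contains Multicolored Clique [16]. Marx [17] proved that, under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(m)\,n^{o(m/\log m)}$ for any function $f$.

**Theorem 4.** *Let the rates be given as tables of rationals $\mu_k(1),\dots,\mu_k(N)$, and put $J=M+R$. Computing $G(\vec N)$ exactly is W[1]-hard in $J$ under Turing reductions. Under ETH, it cannot be done in time $f(J)\,|\mathrm{input}|^{o(J/\log J)}$. Both statements hold even if every table is increasing and concave.*

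*Proof.* Number the host vertices $0,\dots,n-1$ and orient the pattern edges. Create a station for each pattern vertex and for each pattern edge. For a pattern edge $ab$ put

$$S_{ab}=\{x+nx':x\in S_a,\ x'\in S_b,\ xx'\text{ is a host edge}\},\qquad y_{ab}=x_{ab}-x_a-nx_b.$$

Solutions correspond to the points of $\prod_kS_k$ at which all the forms $y_{ab}$ vanish. On this product set, $|y_{ab}|<n^2$. Let $p>n^2$ be prime. By Fermat's little theorem, the number of solutions is congruent modulo $p$ to

$$\sum_{x\in\prod_kS_k}\ \prod_{ab}\big(1-y_{ab}^{p-1}\big)=\sum_T(-1)^{|T|}\sum_{x\in\prod_kS_k}\ \prod_{ab\in T}y_{ab}^{p-1},\tag{17}$$

where $T$ ranges over the sets of pattern edges.

The term $T=\emptyset$ is $\prod_k|S_k|$. For any other $T$, create a class of $p-1$ jobs for each $ab\in T$. Its demands are the coefficients of $y_{ab}$, reduced modulo $p$ into $\{1,\dots,p\}$. For $0\le t\le N$, and with $0^0=1$, put

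$$\hat w_k(t)=2p(N+2)^3\,(t+1)!+\Big(\sum_{x\in S_k}x^t\bmod p\Big).$$

Take the rates $\mu_k(t)=t\,\hat w_k(t-1)/\hat w_k(t)$. The weights are then $w_k(t)=\hat w_k(t)/\hat w_k(0)$, and $\hat w_k(t)\equiv\sum_{x\in S_k}x^t$ modulo $p$. By (1),

$$\vec N!\;G(\vec N)\prod_k\hat w_k(0)$$

is an integer congruent to the inner sum on the right of (17).

Each $\mu_k(t)$ differs from $t/(t+1)$ by less than $\frac12(N+2)^{-3}$. On $\{1,\dots,N\}$, the first differences of $t/(t+1)$ exceed $(N+2)^{-2}$, and its second differences are below $-2(N+2)^{-3}$. So the tables are increasing and concave.

There are at most $n^{2m}$ solutions. Their number is therefore zero exactly when it vanishes modulo each of the first $m$ primes above $n^2$. By Bertrand's postulate, these primes are at most $2^mn^2$. The instance is thus decided by at most $m2^m$ networks, each with $m\le J\le4m$ and input length $2^{O(m)}n^{O(1)}$. Both statements follow. ∎

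A table is a piecewise constant slowdown with $K\le N$ pieces. For such stations the factor $d^{O(1)}$ in Theorem 2 is $2^{O(J)}K^{O(J)}$. Under ETH, Theorem 4 shows that the exponent of $K$ cannot be lowered to $o(J/\log J)$.

## VI. Conclusions

The multi-branched Method of Moments can branch at any queue length, at a price that does not depend on that length. For piecewise rational rates whose formulas do not tend to zero, this gives an exact algorithm that is linear in the population, uniformly in the demands, the thresholds and the numbers of servers.

The basis still grows exponentially with the number of stations that have thresholds. We have not optimized the polynomial in $d$ for degenerate demands, and we have not implemented the algorithm. Two questions remain open: whether the cost of Theorem 3 can be reached for all demands, and whether the exact computation in Corollary 1 can be made quasi-linear with a constant polynomial in $d$.
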